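# Towards Optimal Convergence of Federated Learning over Nonuniform and Time-Varying Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a parameter server (PS) trains a model with $m$ clients over links that it does not control. We study the non-convex setting of Xiang, Ioannidis, Yeh, Joe-Wong and Su, where client $i$ is reachable in round $t$ with an unknown probability $p_i^t\ge c$. Their bound for FedPBC after $T$ rounds has order $T^{-1/2}$, requires bounded gradient dissimilarity, and has no linear speedup in $m$.

We propose *Federated Weighted Quorum* (FedWQ). Under the same assumptions, minus the one on dissimilarity, and without knowing $c$, it achieves

$$\mathbb E\|\nabla F(\hat x)\|^2=O\left(\frac{L\Delta}{cT}+\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}+\frac{\sigma^2}{mT}\right)$$

after a burn-in of $O(c^{-1}\log m)$ rounds. Here $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. The links may be correlated across clients and over time. We also prove lower bounds for all randomized algorithms. They match this rate up to a constant when correlated links are allowed, and up to a polylogarithmic factor in the first term when links are independent.

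## I. INTRODUCTION

The clients of an FL system connect to the PS irregularly, at rates that differ and drift. Averaging the updates that happen to arrive favors the well-connected clients. Xiang et al. [1] removed this bias with FedPBC, which delays the broadcast to the end of each round. Treating $L$ and $\Delta$ as constants, the leading terms in their Theorem 1 are

$$\frac1{\sqrt{msT}}+\sqrt{\frac{ms}{T}}\Big(\sigma^2+\frac{\zeta^2}{(1-\sqrt\rho)^2}\Big),\qquad\text{where}\quad 1-\rho\ge\frac{c^4[1-(1-c)^m]^2}{8}.$$

Here $s$ is the number of local steps and $\zeta$ measures gradient dissimilarity. We ask for the best rate that any algorithm can attain in their model.

The journal version [2] keeps the order $T^{-1/2}$ and leaves linear speedup open. FedAWE [3] obtains linear speedup while letting only the available clients compute. FedSWE [4] also allows $p_i^t$ to vanish in some rounds. The analyses in [3], [4] have order $T^{-1/2}$ and assume bounded dissimilarity and independent availability. Both leave correlated availability open.

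Other methods restrict the links further. FedAU [5], FedStale [6] and FOCUS [7] take the probabilities to be fixed in time, although FOCUS needs no dissimilarity bound. The non-convex analysis of MIFA [8] needs bounded periods of inactivity. Amplified SCAFFOLD [9] needs participation to be balanced over windows. Variance reduction gives order $T^{-2/3}$ under full or uniformly sampled participation [10]–[12], and Patel et al. [10] prove lower bounds in those settings. Malenia SGD [13] and Ringleader ASGD [14] handle arbitrary data and worker speeds by repeatedly collecting a gradient from every worker. Over random links, each such collection can cost order $c^{-1}\log m$ rounds.

**Contributions.**

- We show that no choice of constant step size up to $1/L$ frees FedPBC from its dependence on $\zeta$ (Proposition 1). This is why we change the algorithm.
- We propose FedWQ and prove the rate in the abstract (Theorem 1). Compared with [1]–[4], it needs neither bounded dissimilarity nor independent links. In the model of [1], the order improves to $T^{-2/3}$, and the noise terms have linear speedup and do not involve $c$. Corollary 1 gives an improved rate in the computation model of [3], [4].
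- We prove that every term of the rate is necessary, as is the burn-in (Theorem 2). For independent links, we choose the $p_i^t$ so that a positive fraction of the clients can report for about $1/c$ rounds without revealing anything about the next descent direction.

FedWQ borrows the postponed broadcast from [1], the aggregation of stale gradients from SAG [15] and MIFA [8], and its local estimator from STORM [16]. The hard functions adapt the chain and soft projection of Carmon et al. [17], the smoothed progress indicator of Arjevani et al. [18], and the odd–even split of Arjevani and Shamir [19]. To our knowledge, the quorum rule, its analysis and the hiding construction are new.

## II. PROBLEM FORMULATION

The goal is to find an approximate stationary point of

$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\,\ell_i(x;\xi),\qquad x\in\mathbb R^d,$$

starting from a common point $x^0$. As in [1], round $t=0,\dots,T-1$ has three parts.

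1. Each client draws one independent sample $\xi_i^t$. It may query the value and gradient of $\ell_i(\cdot;\xi_i^t)$ at up to $s$ adaptively chosen points.
2. The clients in the active set $\mathcal A^t$ send messages to the PS.
3. The PS replies to the clients in $\mathcal A^t$.

An algorithm may be randomized and may send messages of any size. It sees the losses only through these queries, and it does not know the probabilities $p_i^t=\mathbb P(i\in\mathcal A^t)$.

The link process $(\mathcal A^t)_{t\ge0}$ is independent of the samples and of the algorithm's randomness. Define the *wait* $W_i(t)=\min\{u\ge1:i\in\mathcal A^{t+u-1}\}$. We require only that

$$\mathbb E[W_i(t)\mid\mathcal A^0,\dots,\mathcal A^{t-1}]\le\tau\qquad\text{for all }i,t.\tag{1}$$

Independent links with $p_i^t\ge c$ satisfy (1) with $\tau=1/c$. In [4], the links are independent and the $p_i^t$ average at least $\delta$ over each aligned window of $P$ rounds. Each window then contains an activation with probability at least $1-e^{-P\delta}$, so (1) holds with $\tau=2P+1/\delta$.

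The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

## III. A CASE STUDY ON THE RESIDUAL BIAS OF FEDPBC

In FedPBC, each client takes $s$ gradient steps of size $\eta$ from its own model. The active clients then replace their models by their common average. The guarantee in [1] concerns the mean $\bar x^t$ of all local models and assumes

$$\frac1m\sum_{i=1}^m\|\nabla F_i(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2.\tag{2}$$

**Proposition 1.** *Let $m=2$, let the links be independent with $p_i^t=c\le1/2$, and let $T\ge8/c^2$. Fix $L,\Delta,\zeta>0$, $s\ge1$ and $\eta\in(0,1/L]$. There are noiseless $L$-smooth scalar objectives, with initial gap at most $\Delta$ and satisfying (2) with $\beta^2=2$, on which FedPBC has*

$$\frac1T\sum_{t<T}\mathbb E|F'(\bar x^t)|^2\gtrsim\min\Big\{L\Delta,\ \Big(\frac{L\Delta\zeta}{c^2T}\Big)^{2/3}\Big\}.$$

This is the heterogeneity effect familiar from gossip SGD [20]. On the same problems, FedWQ has error $O(L\Delta/(cT))$ for every $\zeta$.

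## IV. ALGORITHM: FEDWQ

The PS works in *epochs* $k=0,1,\dots$, each spanning several rounds, and holds the model $x^k$ throughout epoch $k$. Let $r_i$ be the last epoch in which a report of client $i$ was accepted. The client stores $x^{r_i}$ and an estimate $g_i$ of $\nabla F_i(x^{r_i})$. The PS stores the integers $r_i$ and the mean $g=\frac1m\sum_ig_i$.

A client's *job* for epoch $0$ is to compute the average $g_i^+$ of $b_0$ stochastic gradients at $x^0$. Its job for epoch $k\ge1$ is to use $b$ fresh samples to compute

$$g_i^+=\theta g_i+\frac1b\sum_{\xi}\big[\nabla\ell_i(x^k;\xi)-\theta\nabla\ell_i(x^{r_i};\xi)\big],\qquad\theta=(1-\alpha)^{k-r_i}.\tag{3}$$

Each sample takes one round and at most two queries.

> **Algorithm 1: FedWQ**
>
> **Input:** $T,x^0,\eta,\alpha,b_0,b$. Set $k=0$, $g=g_i=0$ and $r_i=-\infty$. Every client starts its job for epoch $0$.
>
> **For** $t=0,\dots,T-1$:
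>
> 1. Each client with an unfinished job processes one sample.
> 2. Each client in $\mathcal A^t$ with a finished, unsent job reports $g_i^+-g_i$ and the job's epoch.
> 3. The PS accepts exactly the reports for epoch $k$. For each, it sets $g\leftarrow g+(g_i^+-g_i)/m$ and $r_i\leftarrow k$.
> 4. If $\frac1m\sum_i4^{k-r_i}\le2$, the PS closes the epoch: $g^k\leftarrow g$, $\ x^{k+1}\leftarrow x^k-\eta g^k$, $\ k\leftarrow k+1$.
> 5. The PS sends $(k,x^k)$ and its acknowledgments to $\mathcal A^t$. An acknowledged client sets $g_i\leftarrow g_i^+$ and updates $r_i$ and its stored point. A client that sees a new epoch drops its old job and starts the new one.
>
> **Output:** $\hat x$, uniform on $x^0,\dots,x^{N-1}$, where $N$ is the number of closed epochs. If $N=0$, output $x^0$.

**The weighted quorum.** Let $a_i^k$ be the value of $k-r_i$ when the test in step 4 succeeds in epoch $k$. We call it the *age* of client $i$. Every closed epoch satisfies

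$$\frac1m\sum_{i=1}^m4^{a_i^k}\le2.\tag{4}$$

Epoch $0$ waits for everyone. Later epochs may leave clients behind, but a client's weight quadruples each time this happens. The schedule depends only on the links. The next lemma shows that, after the first, epochs cost $O(b+\tau)$ rounds each, regardless of $m$.

**Lemma 1 (Epoch Length).** *Let $R_K$ be the number of rounds needed to close $K\ge1$ epochs when the algorithm runs without a horizon. Under (1),*

$$\mathbb P\big(R_K>b_0+Kb+56\tau(\ln m+3K)\big)\le e^{-K}.$$

## V. CONVERGENCE RESULTS

### A. Assumptions

**Assumption 1 (Smoothness).** Every $\nabla\ell_i(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance).** For all $i$ and $x$, $\mathbb E\nabla\ell_i(x;\xi)=\nabla F_i(x)$ and $\mathbb E\|\nabla\ell_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$.

**Assumption 3 (Initial Gap).** $F(x^0)-\inf F\le\Delta$.

These are the first three assumptions of [1], and we take $L,\Delta>0$. We do not use their fourth assumption, which is (2).

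### B. Results

All proofs are in the Appendix. In the next two lemmas, we fix any realization of the links with $N\ge1$ and take expectations over the samples.

**Lemma 2 (Tracking Error).** *Suppose Assumptions 1 and 2 hold and $1/(mb)\le\alpha\le1$. Then*

$$\sum_{k<N}\mathbb E\|g^k-\nabla F(x^k)\|^2\le70L^2\eta^2\sum_{k<N}\mathbb E\|g^k\|^2+N\Big(\frac{4\sigma^2}{mb_0}+\frac{40\alpha\sigma^2}{mb}\Big).$$

*If $\alpha=1$, Assumption 1 can be replaced by $L$-smoothness of each $F_i$.*

**Lemma 3 (Descent).** *If, in addition, Assumption 3 holds and $\eta=1/(10L)$, then*

$$\frac1N\sum_{k<N}\mathbb E\|\nabla F(x^k)\|^2\le\frac{20L\Delta}{N}+\frac{4\sigma^2}{mb_0}+\frac{40\alpha\sigma^2}{mb}.$$

The links enter this bound only through $N$, which Lemma 1 controls. This gives the main result.

**Theorem 1.** *Suppose (1) and Assumptions 1–3 hold, $s\ge2$ and $T\ge224\,\tau\ln(2m)$. Run FedWQ with*

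$$\eta=\frac1{10L},\qquad b_0=\Big\lceil\frac T4\Big\rceil,\qquad b=\max\Big\{1,\Big\lceil\Big(\frac{\sigma^2T}{m^2L\Delta}\Big)^{1/3}\Big\rceil\Big\},\qquad\alpha=\frac1{mb}.$$

*Then*

$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\underbrace{\frac{\tau L\Delta}{T}}_{\text{communication}}+\underbrace{\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}+\frac{\sigma^2}{mT}}_{\text{gradient noise}}.$$

*In the setting of [1], this holds with $\tau=1/c$.*

The same lemmas apply in the computation model of [3], [4].

**Corollary 1.** *Suppose that clients compute only in their active rounds, with $s\ge1$ independent samples per such round and one query per sample. Assume (1), Assumptions 2 and 3, $L$-smoothness of each $F_i$, and $T\ge224\,\tau\ln(2m)$. Run FedWQ with $\eta=1/(10L)$, $\alpha=1$ and $b_0=b=sn$, where $n=\max\{1,\lceil(\sigma^2T/(\tau msL\Delta))^{1/2}\rceil\}$. Then*

$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac{\tau L\Delta}T+\sqrt{\frac{\tau L\Delta\sigma^2}{msT}}.$$

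We return to the model of Section II for the converse.

**Theorem 2.** *Let $m\ge2$, $s\ge1$, $c\in(0,1]$, $T\ge1/c$ and $\lambda=\ln(2msT)$. For every algorithm, there are a problem in dimension $O(T\lambda)$ satisfying Assumptions 1–3 and a link process such that*

$$\mathbb E\|\nabla F(\hat x)\|^2\gtrsim\min\Big\{L\Delta,\ \frac{L\Delta}{\Lambda cT}+\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}+\frac{\sigma^2}{mT}\Big\}.\tag{5}$$

*This holds in each of the following two link models.*

*(a) Common outages. Independently in each round, all links are active with probability $c$, and otherwise none is. Here $\Lambda=1$.*

*(b) Independent links, with deterministic $p_i^t\in\{c,1\}$. Here $\Lambda=\sqrt\lambda$ if $m\ge C\lambda^2$, for an absolute constant $C$, and $\Lambda=\lambda^2$ otherwise.*

*In both cases, $\hat x$ may use everything known to all clients after the last round. The problems satisfy (2) with $\zeta=0$, and with $\beta=O(1)$ in (a) and $\beta=O(\sqrt\lambda)$ in (b).*

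*(c) Suppose the links are independent with $p_i^t=c\le1/2$, and $T\le(\ln m)/(2c)$. Then any output computed by the PS has $\mathbb E\|\nabla F(\hat x)\|^2\ge L\Delta$ on some noiseless problem satisfying Assumptions 1–3.*

**Remark 1.**

1. **On the role of $c$.** The parameters in Theorem 1 do not depend on $c$ or $\tau$. Once $T\ge\tau^3m^2L\Delta/\sigma^2$, the noise terms dominate. The error then has the optimal order for perfectly reliable links.
2. **On linear speedup.** The noise terms depend on $m$ and $T$ only through the total sample count $mT$. The speedup is therefore linear in all $m$ clients, even if only about $cm$ are connected at a time.
3. **On intermittent computation.** Let $p_{\max}=\max_{i,t}p_i^t$. The bound for FedAWE [3, Corollary 1] is
$$\frac{L\Delta}{\sqrt{scmT}}+\frac{p_{\max}\sigma^2}{c^{3/2}\sqrt{smT}}+\frac{sm(\sigma^2+\zeta^2)}{c(1-\sqrt\rho)^2T}.$$
By the AM–GM inequality, its first two terms sum to at least $\sqrt{p_{\max}/c}$ times the noise term in Corollary 1. Our bound has $L\Delta/(cT)$ in place of the third term, and it covers correlated availability.
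4. **On the noise lower bound.** The order $T^{-2/3}$ is proved in [18] under mean-squared smoothness, with simultaneous queries to each sample. Our model has smooth sample losses and adaptive queries, so we give a separate proof.
5. **On limitations.** We do not know whether the factor $\Lambda$ in (b) can be removed. FedWQ stores a constant number of extra vectors per client, and its tuning uses $L$, $\Delta$, $\sigma$ and $T$. We report no numerical experiments.

## REFERENCES

[1] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Towards bias correction of FedAvg over nonuniform and time-varying communications," *CDC*, 2023. arXiv:2306.00280.

[2] M. Xiang et al., "Empowering federated learning with implicit gossiping: Mitigating connection unreliability amidst unknown and arbitrary dynamics," arXiv:2404.10091.

[3] M. Xiang et al., "Efficient federated learning against heterogeneous and non-stationary client unavailability," *NeurIPS*, 2024. arXiv:2409.17446.

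[4] M. Xiang et al., "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763.

[5] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," arXiv:2306.03401.

[6] A. Rodio and G. Neglia, "FedStale: Leveraging stale client updates in federated learning," arXiv:2405.04171.

[7] B. Ying, Z. Li, and H. Yang, "Exact and linear convergence for federated learning under arbitrary client participation is attainable," arXiv:2503.20117.

[8] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," *NeurIPS*, 2021.

[9] M. Crawshaw and M. Liu, "Federated learning under periodic client participation and heterogeneous data: A new communication-efficient algorithm and analysis," *NeurIPS*, 2024.

[10] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," *NeurIPS*, 2022.

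[11] Z. Cheng, X. Huang, P. Wu, and K. Yuan, "Momentum benefits non-IID federated learning simply and provably," arXiv:2306.16504.

[12] A. Tyurin and P. Richtárik, "A computation and communication efficient method for distributed nonconvex problems in the partial participation setting," *NeurIPS*, 2023.

[13] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[14] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860.

[15] N. Le Roux, M. Schmidt, and F. Bach, "A stochastic gradient method with an exponential convergence rate for finite training sets," *NeurIPS*, 2012.

[16] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," *NeurIPS*, 2019.

[17] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

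[18] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[19] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[20] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

## APPENDIX

### A. Proofs for the case study and the upper bounds

**Proof of Proposition 1.** We use two instances.

In the first, $F_1=F_2$ is a quadratic with initial gap $\Delta$ and curvature $\mu=\min\{L,1/(2s\eta T)\}$. Since $(1-\eta\mu)^{sT}\ge1/2$, its error is $E_1\ge\mu\Delta/2$.

Put $a=[1-(1-\eta L)^s]/2\le\min\{1/2,\,s\eta L/2\}$. If $aT<4$, then $a<1/8$ and $s\eta L\le-\ln(1-2a)\le4a<16/T$. Hence $\mu\ge L/32$, and we are done. Assume now that $aT\ge4$. Then $\mu=1/(2s\eta T)$, so $E_1\ge\Delta/(4s\eta T)$.

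In the second instance, let $z=\zeta/\sqrt2$, $F_1=\frac L2x^2+zx$, $F_2=-zx$ and $x^0=0$. Then $F=\frac L4x^2$, and (2) holds with $\beta^2=2$. The two local models are averaged with probability $c^2$ in each round. Thus $X_t=\mathbb E\bar x^t$ and $Y_t=\mathbb E(x_1^t-x_2^t)/2$ obey

$$X_{t+1}=X_t-a(X_t+Y_t+z/L)+s\eta z/2,$$
$$Y_{t+1}=(1-c^2)\big[Y_t-a(X_t+Y_t+z/L)-s\eta z/2\big].$$

The fixed point is $Y_*=-s\eta z(1-c^2)/c^2$ and $X_*=s\eta z/(2a)-z/L-Y_*\ge|Y_*|$. The differences $P_t=X_*-X_t$ and $Q_t=Y_t-Y_*$ start in $[0,X_*]$ and satisfy

$$P_{t+1}=(1-a)P_t+aQ_t,\qquad Q_{t+1}=(1-c^2)[aP_t+(1-a)Q_t].$$

They remain nonnegative. Telescoping $P_{t+1}+Q_{t+1}/(1-c^2)=P_t+Q_t$ gives $\sum_tQ_t\le2X_*/c^2$. Telescoping the first recursion then gives

$$\sum_{t<T}P_t\le X_*(1/a+2/c^2)\le TX_*/2.$$

By Jensen's inequality, the error on this instance is $E_2\ge(LX_*/4)^2\gtrsim(Ls\eta\zeta/c^2)^2$. The claim follows from $\max\{E_1,E_2\}\ge E_1^{2/3}E_2^{1/3}$. ∎

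**Proof of Lemma 1.** Condition (1) also applies to a wait $W$ whose starting round is determined by the preceding links. Markov's inequality gives $\mathbb P(W>\lfloor2\tau\rfloor\mid\text{past})\le1/2$. Iterating, $\mathbb P(W>j\lfloor2\tau\rfloor\mid\text{past})\le2^{-j}$, and so

$$\mathbb E[e^{W/(8\tau)}\mid\text{past}]\le\sum_{j\ge1}2^{-j}e^{j/4}<2.\tag{6}$$

Let $D_k$ be the length of epoch $k$. Since $D_0\le b_0+\max_iW_i(b_0)$, we have $\mathbb Ee^{(D_0-b_0)/(56\tau)}\le2m$.

Now let $k\ge1$ and condition on the links before epoch $k$. As long as the epoch stays open, client $i$ needs at most one wait to receive $x^k$, then $b$ rounds to compute, then one wait to report. Let $Y_i$ be the sum of these two waits, defined from the link process whether or not the epoch closes earlier. By (6), $\mathbb Ee^{Y_i/(8\tau)}\le4$.

Put $w_i=4^{a_i^{k-1}+1}-1$, so that $\frac1m\sum_iw_i\le7$ by (4). Suppose the epoch is still open after $b+u$ rounds. Every client with $Y_i\le u$ has then been accepted, and the quorum test has failed. Hence $\frac1m\sum_iw_i\mathbf 1\{Y_i>u\}>1$. Summing over the integers $0\le u<D_k-b$ yields

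$$D_k-b\le\frac1m\sum_iw_iY_i.$$

The coefficients $w_i/(7m)$ sum to at most one, so convexity gives $\mathbb Ee^{(D_k-b)/(56\tau)}\le4$. This step needs no independence among clients.

By the tower property, $\mathbb Ee^{(R_K-b_0-Kb)/(56\tau)}\le m4^K$. Markov's inequality bounds the probability in the lemma by $(4e^{-3})^K\le e^{-K}$. ∎

**Proof of Lemma 2.** With the links fixed, the ages and the assignment of samples to accepted jobs are deterministic. Define

$$S_k=\eta^2\sum_{l=1}^k2^{-l}\,\mathbb E\|g^{k-l}\|^2,\qquad\text{so that}\qquad\sum_{k<N}S_k\le\eta^2\sum_{k<N}\mathbb E\|g^k\|^2.$$

The Cauchy–Schwarz inequality with weights $2^l$ gives

$$\mathbb E\|x^k-x^{k-a}\|^2\le2^{a+1}S_k\qquad(0\le a\le k).\tag{7}$$

Let $g_i^k$ be the accepted estimate of client $i$ at the close of epoch $k$. Write $g^k-\nabla F(x^k)=B^k+e^k$, where

$$B^k=\frac1m\sum_i\big[\nabla F_i(x^{k-a_i^k})-\nabla F_i(x^k)\big],\qquad e^k=\frac1m\sum_i\big[g_i^k-\nabla F_i(x^{k-a_i^k})\big].$$

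*Bounding $B^k$.* By (4), $\frac1m\sum_i2^{a_i^k}\le\sqrt2$. Smoothness of the $F_i$ and (7) give $\mathbb E\|B^k\|^2\le3L^2S_k$.

*Bounding $e^k$.* Put $\varepsilon_i(x;\xi)=\nabla\ell_i(x;\xi)-\nabla F_i(x)$. Suppose client $i$ is accepted in epoch $j\ge1$. Write $a=a_i^{j-1}$, $r=j-1-a$ and $\theta=(1-\alpha)^{a+1}$. By (3),

$$g_i^j-\nabla F_i(x^j)=\theta\big[g_i^{j-1}-\nabla F_i(x^r)\big]+\omega_{ij},$$

where

$$\omega_{ij}=\frac1b\sum_\xi\Big[(1-\theta)\varepsilon_i(x^j;\xi)+\theta\big(\varepsilon_i(x^j;\xi)-\varepsilon_i(x^r;\xi)\big)\Big].$$

Also set $\omega_{i0}=g_i^0-\nabla F_i(x^0)$. Distinct jobs use disjoint samples, and $x^0,\dots,x^j$ depend only on jobs accepted before epoch $j$. Ordered by epoch and then by client, the $\omega_{ij}$ are therefore martingale differences. In particular, they are orthogonal.

Using $1-\theta\le(a+1)\alpha$, $(a+1)^2\le\frac94\,2^a$, Assumption 1 and (7), we get

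$$\mathbb E\|\omega_{ij}\|^2\le\frac2b\big[(a+1)^2\alpha^2\sigma^2+2^{a+2}L^2S_j\big]\le2^{a_i^{j-1}}V_j,\qquad V_j=\frac{5\alpha^2\sigma^2+8L^2S_j}{b}.$$

This is the only use of sample smoothness, and it is unnecessary when $\alpha=1$, since then $\theta=0$. The final bound also holds for $j=0$, with $a_i^{-1}=0$ and $V_0=\sigma^2/b_0$.

Unrolling the recursion, the coefficient of $\omega_{ij}$ in $e^k$ is $(1-\alpha)^{k-a_i^k-j}/m$, with the convention $0^0=1$. Let $q=1-\alpha/2$. Since $(1-\alpha)^2\le q$ and $q\ge1/2$, the squared coefficient is at most $q^{k-j}2^{a_i^k}/m^2$. Orthogonality, Cauchy–Schwarz and (4) give

$$\mathbb E\|e^k\|^2\le\frac1m\sum_{j\le k}q^{k-j}V_j\cdot\frac1m\sum_i2^{a_i^k}2^{a_i^{j-1}}\le\frac2m\sum_{j\le k}q^{k-j}V_j.$$

We sum over $k<N$. The total weight of $V_0$ is at most $N$, and that of each other $V_j$ is at most $2/\alpha$. Thus

$$\sum_{k<N}\mathbb E\|e^k\|^2\le\frac{2N\sigma^2}{mb_0}+\frac{20N\alpha\sigma^2}{mb}+\frac{32L^2}{\alpha mb}\sum_{k<N}S_k.$$

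*Combining the bounds.* The lemma follows from $\alpha mb\ge1$ and $\|B^k+e^k\|^2\le2\|B^k\|^2+2\|e^k\|^2$. ∎

**Proof of Lemma 3.** Smoothness of $F$ gives

$$F(x^{k+1})\le F(x^k)-\frac\eta2\Big[\|\nabla F(x^k)\|^2+(1-L\eta)\|g^k\|^2-\|g^k-\nabla F(x^k)\|^2\Big].$$

Take expectations, sum over $k<N$ and apply Lemma 2. The terms in $\|g^k\|^2$ can be dropped because $70L^2\eta^2=0.7<0.9=1-L\eta$. ∎

**Proof of Theorem 1.** Smoothness and Assumption 3 imply $\|\nabla F(x^0)\|^2\le2L\Delta$, which covers the case $N=0$. Averaging Lemma 3 over the links gives

$$\mathbb E\|\nabla F(\hat x)\|^2\le20L\Delta\,\mathbb E\frac1{\max\{N,1\}}+\frac{16\sigma^2}{mT}+\frac{40\sigma^2}{m^2b^2}.$$

Let $\kappa=T/(2b+336\tau)$ and $K=\lfloor\kappa\rfloor$. The condition on $T$ gives $b_0+56\tau\ln m\le T/2$. If $K\ge1$, Lemma 1 therefore yields $\mathbb P(N<K)\le e^{-K}$, and

$$\mathbb E\frac1{\max\{N,1\}}\le\frac1K+e^{-K}\le\frac4\kappa.\tag{8}$$

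The bound $4/\kappa$ holds trivially if $K=0$. Hence the error is

$$O\Big(\frac{(b+\tau)L\Delta}{T}+\frac{\sigma^2}{mT}+\frac{\sigma^2}{m^2b^2}\Big).$$

Substituting the value of $b$ and using $\tau\ge1$ completes the proof. ∎

**Proof of Corollary 1.** Lemmas 2 and 3 apply unchanged. A client now reports within $n+1$ consecutive waits: one to receive the model and $n$ to compute and send. The proof of Lemma 1, with $Y_i$ the sum of these waits and no fixed computing time, gives $\mathbb Ee^{R_K/(56\tau)}\le m2^{(n+1)K}$. Therefore

$$\mathbb P\big(R_K>56\tau(\ln m+(n+2)K)\big)\le e^{-K},$$

and (8) holds with $\kappa=T/(112\tau(n+2))$. The error is $O\big(\tau nL\Delta/T+\sigma^2/(msn)\big)$. Substitute the value of $n$. ∎

### B. The hard functions

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $h(z)=z/\sqrt{1+\|z\|^2}$ on $\mathbb R^n$, and let $u_1,\dots,u_J\in\mathbb R^n$ be unit vectors. For $x=(x_1,\dots,x_J)\in(\mathbb R^n)^J$, put $y_0=1$ and $y_j=\langle u_j,h(x_j)\rangle$. Define

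$$f(x)=\frac{\|x\|^2}8-\sum_{j=1}^J\psi(y_{j-1})(1+y_j),$$

$$Q_j=\sum_{l=j}^J\psi(2y_l)^2,\qquad\Theta_j=\psi(y_{j-1})\,[1-\psi(Q_j)].$$

For $v=(v_1,\dots,v_J)\in(\mathbb R^n)^J$, define

$$f_v(x)=f(x)-\sum_{j=1}^J\Theta_j(x)\,\langle v_j-u_j,h(x_j)\rangle.$$

The map $v\mapsto f_v$ is affine, and $f_u=f$.

**Lemma 4.** *Let $w=\max_j\|v_j-u_j\|$. There is an absolute constant $C_1\ge1$ such that the following hold.*

1. *$f_v$ is $C_1(1+w)$-smooth, and $\|\nabla f_v-\nabla f\|\le C_1w$ everywhere.*
2. *If $w\le1$, then $f_v(0)-\inf f_v\le2J$.*
3. *If $y_J<1/2$, then $\|\nabla f(x)\|\ge1/8$. Otherwise $\nabla f_v(x)=\nabla f(x)$.*
4. *On the open set $O_j=\{x:y_l<1/8\text{ for all }l\ge j\}$, $f_v$ agrees with a smooth function $f_v^{(j)}$, defined everywhere, that depends only on $u_1,\dots,u_{j-1}$ and $v_1,\dots,v_j$.*

**Proof.** *Part 1.* For any unit vector $u$, the function $\langle u,h(\cdot)\rangle$ has value, gradient and Hessian bounded by absolute constants. So the Hessian of $f$ is block tridiagonal with bounded blocks, and it has bounded operator norm.

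The Hessian of $Q_j$ is block diagonal with bounded blocks, and $\|\nabla Q_j\|^2\lesssim Q_j$. The derivatives of $\psi$ vanish at $Q_j$ unless $Q_j\le1/2$. Hence $\Theta_j$ has bounded gradient and Hessian.

The support of $\Theta_j$ lies in the closed set $\{y_{j-1}\ge1/4,\ Q_j\le1/2\}$. These sets are disjoint, because $y_{j'-1}\ge1/4$ with $j'>j$ forces $Q_j\ge1$. So at most one summand of $f_v-f$ contributes near any point, and Part 1 follows.

*Part 2.* We have $f_v(0)=-1$ and $f_v\ge-2J-w$.

*Part 3.* If $y_J\ge1/2$, then every $Q_j\ge1$ near $x$, so $f_v=f$ there.

Otherwise, let $j$ be the first index with $y_j<1/2$. Write $y=y_j$, $h=h(x_j)$, $r=\sqrt{1+\|x_j\|^2}$ and $p=u_j-yh$. The $j$th block of $\nabla f$ is

$$G=\frac r4h-\frac arp,$$

where $a=1+\psi'(y_j)(1+y_{j+1})\ge1$ if $j<J$, and $a=1$ if $j=J$. Thus $\langle G,u_j\rangle=ry/4-a(1-y^2)/r$. This is at most $-1/8$ if $y\le-1/2$, and also if $|y|<1/2$ and $r\le2$.

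In the remaining case, $|y|<1/2$ and $r>2$. Then

$$\|h\|^2\ge3/4,\qquad|\langle h,p\rangle|=|y|/r^2\le1/8,\qquad\|p\|\ge\langle p,u_j\rangle\ge3/4.$$

The component of $h$ orthogonal to $p$ has squared norm at least $3/4-1/36>1/4$. Hence $\|G\|\ge1/4$.

*Part 4.* Define $f_v^{(j)}$ by replacing $u_l$ for $l\ge j$, and $v_l$ for $l>j$, by zero in all the formulas. On $O_j$, we have $\psi(y_l)=\psi(2y_l)=0$ for $l\ge j$. So the summands with index below $j$ are unchanged, and those with index above $j$ vanish. The two summands with index $j$ add up to $-\psi(y_{j-1})(1+\langle v_j,h(x_j)\rangle)$, which does not involve $u_j$. ∎

### C. Proof of Theorem 2

**A common reduction.** Steps 1–3 use losses of the form $f_v$, with $x^0=0$, $J\le6T$ and

$$n=\lceil512\ln(200msT^2)\rceil=O(\lambda).$$

The $u_j$ are independent and uniform on $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, any random point independent of $u_l$ satisfies

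$$\mathbb P(y_l\ge1/8)\le e^{-n/128}.\tag{9}$$

We assign each query a *level* in $\{1,\dots,J\}$ and give the output level $J$. In the *truncated run*, a query of level $j$ is answered using $f_v^{(j)}$ in place of $f_v$. Each step will show that, in the truncated run,

$$\mathbb P(y_l\ge1/8)\le2e^{-n/512}\quad\text{for each query or output of level }j\text{ and each }l\ge j.\tag{10}$$

There are at most $2msTJ$ such events. So, with probability at least $7/8$, every point of level $j$ lies in $O_j$. On this event, Lemma 4(4) and induction over the queries show that the true and truncated runs coincide. Lemma 4(3) then gives $\|\nabla f(\hat x)\|\ge1/8$.

If all the losses are $B$-smooth, we rescale them to

$$x\mapsto\frac{\gamma^2B}{L}\,f_v\Big(\frac{Lx}{\gamma B}\Big),\qquad\text{with}\quad\gamma^2\le\frac{L\Delta}{2JB}.\tag{11}$$

This makes them $L$-smooth, multiplies gradients by $\gamma$, and turns a gap of $2J$ into a gap of at most $\Delta$. Suppose that, with probability at least $1/2$, the random problem satisfies the assumptions and $\|\nabla F(\hat x)\|\ge\gamma/16$. By averaging, some fixed problem satisfying the assumptions then has error at least $\gamma^2/512$.

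**Step 1: few exchanges.** Take any link process, and let $\nu\le T$ be the expected number of rounds with $\mathcal A^t\ne\emptyset$. We prove the lower bound

$$\mathbb E\|\nabla F(\hat x)\|^2\gtrsim\frac{L\Delta}{1+\nu}.\tag{12}$$

Set $J=\lfloor4\nu\rfloor+2$. With probability at least $3/4$, at most $J-2$ rounds are nonempty. Condition on such a link realization.

Let $m_j\ge m/3$ be the number of clients with $i\equiv j\pmod2$. Client $i$ has the noiseless loss $f_{v_i}$, where $v_{ij}=(m/m_j)u_j$ if $i\equiv j\pmod 2$, and $v_{ij}=0$ otherwise. Then $F=f$, and we may take $B=3C_1$.

Let stage $j$ consist of the rounds preceded by exactly $j-1$ nonempty rounds. A query of client $i$ in stage $j$ gets the level $j'\in\{j,j+1\}$ whose parity differs from that of $i$. Since $v_{ij'}=0$, the function $f_{v_i}^{(j')}$ depends only on $u_1,\dots,u_{j'-1}$.

Messages are exchanged only at the end of a stage. By induction, everything known at the start of stage $j$ involves only $u_1,\dots,u_{j-1}$. Hence a query of level $j'$ is independent of $(u_l)_{l\ge j'}$. There are at most $J-1$ stages, so the output is independent of $u_J$. Thus (9) gives (10). Since $\frac34\cdot\frac78>\frac12$, taking equality in (11) proves (12).

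**Step 2: hiding behind independent links.** Assume $c\le1/4$ and $m\ge C\lambda^2$. Set

$$H=\lfloor1/c\rfloor,\qquad J=\lceil T/H\rceil+1=O(cT),\qquad R=\Big(\frac{1+c}{1-c}\Big)^H\le e^{8/3}.$$

Stage $j$ is the $j$th block of $H$ rounds, and its queries have level $j$. The algorithm stops before stage $J$.

Independently for each client $i$ and each stage $j\le J$, draw:

- an index $\kappa_{ij}$, uniform on $\{1,\dots,n\}$;
- a set $U_{ij}$ containing each round of stage $j$ independently with probability $c/(1+c)$.

For $t$ in stage $j$, set $p_i^t=1$ if $t\in U_{ij}$, and $p_i^t=c$ otherwise. Client $i$ has the noiseless loss $f_{v_i}$ with

$$v_{ij}=Rn\,(-1)^{|U_{ij}|}\,\langle u_j,e_{\kappa_{ij}}\rangle\,e_{\kappa_{ij}},$$

where $e_1,\dots,e_n$ is the standard basis. For each fixed $(u,\kappa,U)$, the probabilities $p_i^t$ are deterministic, and the links are drawn independently from them. Since $\|v_{ij}\|=R\sqrt n$, we may take $B=O(\sqrt\lambda)$.

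*The average loss is close to $f$.* We have $\mathbb E(-1)^{|U_{ij}|}=1/R$, so $\mathbb E[v_{ij}\mid u]=u_j$. Let $\bar v_j=\frac1m\sum_iv_{ij}$. Given $u$, the mean of $\|\bar v_j-u_j\|$ is at most $R\sqrt{n/m}$, and changing one $v_{ij}$ changes this norm by at most $2R\sqrt n/m$. McDiarmid's inequality gives

$$\mathbb P\big(\|\bar v_j-u_j\|>(1+z)R\sqrt{n/m}\big)\le e^{-z^2/2}.$$

Take $z^2=2\ln(8J)=O(\lambda)$ and $C$ large enough. With probability at least $7/8$, we get $\max_j\|\bar v_j-u_j\|\le1/(16C_1)$. On this event, $F=f_{\bar v}$ has gap at most $2J$, and $\|\nabla F-\nabla f\|\le1/16$.

*The active clients reveal nothing about $u_j$.* Condition on the whole link realization, which is independent of $(u,\kappa)$. The indicators $\mathbf 1\{t\in U_{ij}\}$ remain independent. For $t$ in stage $j$,

$$\mathbb P(t\in U_{ij}\mid i\in\mathcal A^t)=\frac{\frac c{1+c}}{\frac c{1+c}+\frac1{1+c}\cdot c}=\frac12.$$

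So if client $i$ is active at least once in stage $j$, then $(-1)^{|U_{ij}|}$ is a fair sign. The vectors $v_{ij}$ of all such clients are therefore jointly independent of $u$.

In the truncated run, a query of client $i$ in stage $j$ is a function of:

- the algorithm's randomness, and the vectors $u_l$ and $v_{i'l}$ for all $i'$ and all $l<j$;
- the vectors $v_{i'j}$ of the clients $i'$ that are active in stage $j$;
- its own vector $v_{ij}$.

The first two items, together with $\kappa_{ij}$, are independent of $(u_l)_{l\ge j}$. Given $\kappa_{ij}$, the third has only two possible values. The query is thus one of two points that are independent of $(u_l)_{l\ge j}$, and (9) gives (10). The output is independent of $u_J$, so it satisfies (10) too.

With probability at least $3/4$, both good events occur, and $\|\nabla F(\hat x)\|\ge1/16$ before rescaling. Taking equality in (11) gives

$$\mathbb E\|\nabla F(\hat x)\|^2\gtrsim\frac{L\Delta}{\sqrt\lambda\,cT}.\tag{13}$$

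**Step 3: gradient noise.** Let $\sigma>0$, and take any link process. For an integer $H\in[1,T]$, set $J=\lceil T/H\rceil+1\le3T/H$ and $R=16\sqrt{mH}$. Again, stage $j$ is the $j$th block of $H$ rounds, and its queries have level $j$.

All clients have the same distribution. A sample is a vector $v$ with independent coordinates in $\{\pm R/\sqrt n\}$ and mean $u$, and its loss is $f_v$. Then $F_i=f$. By Lemma 4(1), we may take $B=2C_1R$, and the rescaled gradient noise is at most $2C_1R\gamma$.

In the truncated run, the output is independent of $u_J$. A query in stage $j$ is independent of $u_l$ for $l>j$. It depends on $u_j$ only through the $j$th blocks of the at most $mH$ samples drawn in that stage.

Let $\mathbb P_0$ be the law under which these blocks have independent fair signs instead. Under $\mathbb P_0$, the query is independent of $u_j$, so (9) applies. The likelihood ratio $Z=d\mathbb P/d\mathbb P_0$ satisfies

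$$\mathbb E_0Z^2\le(1+R^{-2})^{nmH}\le e^{n/256}.$$

By Cauchy–Schwarz, $\mathbb P(y_j\ge1/8)\le(e^{n/256}e^{-n/128})^{1/2}=e^{-n/512}$. This proves (10).

Choose the largest $\gamma$ allowed by (11) and by $2C_1R\gamma\le\sigma$. We obtain

$$\mathbb E\|\nabla F(\hat x)\|^2\gtrsim\min\Big\{\frac{L\Delta\sqrt H}{T\sqrt m},\ \frac{\sigma^2}{mH}\Big\}.\tag{14}$$

**Step 4: mean estimation.** Let $\sigma>0$ and $\ell_i(x;\xi)=\frac L2x^2-\xi x$, where $\xi\sim\mathcal N(\pm a,\sigma^2)$ and $a^2=\min\{2L\Delta,\ \sigma^2/(4mT)\}$. Both signs satisfy Assumptions 1–3 with $x^0=0$.

The two laws of all $mT$ samples have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is $\mathrm{TV}\le1/2$. Since $(z-a)^2+(z+a)^2\ge2a^2$ for all $z$, one of the two signs has

$$\mathbb E|F'(\hat x)|^2\ge a^2(1-\mathrm{TV})\gtrsim\min\Big\{L\Delta,\ \frac{\sigma^2}{mT}\Big\}.\tag{15}$$

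**Step 5: parts (a) and (b).** For the communication term in (a), apply (12) with $\nu=cT$. For (b), there are three cases.

- If $c>1/4$, apply (12) with $p_i^t=c$ and $\nu\le T$.
- If $m<C\lambda^2$, apply (12) with $p_i^t=c$ and $\nu\le mcT$.
- Otherwise, apply (13).

For the noise terms, assume $\sigma>0$. Let $\Phi=(L\Delta\sigma/(mT))^{2/3}$ and $H_*=(\sigma^2T/(L\Delta\sqrt m))^{2/3}$. Both expressions in (14) equal $\Phi$ at $H=H_*$.

- If $1\le H_*\le T$, then (14) with $H=\lceil H_*\rceil$ gives a lower bound of order $\Phi$.
- If $H_*<1$, then $\Phi\le L\Delta/T$, and (12) gives the same conclusion.
- If $H_*>T$, then $\Phi\le\sigma^2/(mT)$, and (15) gives order $\min\{L\Delta,\Phi\}$.

The term $\sigma^2/(mT)$ is covered by (15). Choosing the worst of these instances proves (5).

In Steps 3 and 4, the clients are identical. In Steps 1 and 2, Lemma 4(3) shows that the local gradients differ only where $y_J<1/2$. There, before rescaling, $\|\nabla F\|\ge1/16$, while $\|\nabla F_i-\nabla F\|$ is $O(1)$ in Step 1 and $O(\sqrt\lambda)$ in Step 2. So (2) holds with $\zeta=0$ and the stated $\beta$.

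**Step 6: part (c).** Let $Z_1,\dots,Z_m$ be independent standard Gaussians with average $\bar Z$. For $M>0$ and a common unknown sign, set $x^0=0$ and

$$F_i(x)=\frac L2x^2-\big[\pm\sqrt{2L\Delta}+M(Z_i-\bar Z)\big]x.$$

The gap of $F$ is $\Delta$. Since $(1-c)^T\ge e^{-2cT}\ge1/m$, some client is never active with probability at least $1-1/e$.

Given such a link realization, the output of the PS depends on the problem only through the other $m-1$ linear coefficients. These form a Gaussian vector with the nonsingular covariance $M^2(I_{m-1}-\frac1m\mathbf 1\mathbf 1^\top)$. The total variation distance between its laws under the two signs tends to $0$ as $M\to\infty$.

As in (15), the error averaged over the sign and $Z$ is at least $(1-1/e)(1-o(1))\,2L\Delta$. This exceeds $L\Delta$ for large $M$, so some fixed sign and $Z$ give error at least $L\Delta$. ∎
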